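# Exact Second-Order Cone Conditions for a Class of Robust Vector Convex Polynomial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies vector optimization problems over a polytope whose objectives and constraints are convex polynomials of degree at most $d$ with affinely uncertain coefficients. The uncertain sets are ellipsoids or, more generally, Nash-smooth convex bodies of positive curvature. We assume that the value of each uncertain function depends on its parameter at every point of $\mathbb R^n$. This holds, for instance, when the constant term has an uncertain parameter of its own. Without SOS-convexity, we prove that the robust counterpart has an exact second-order cone representation if $d\le14$. For larger $d$, linear matrix inequalities of order $\lfloor d/4\rfloor+1$ suffice, whatever the number of variables. Optimality conditions and strong duality follow without a constraint qualification. The main tool is a representation theorem for convex Nash functions with degenerate Hessians. It also shows that a Nash-smooth convex body is second-order cone representable if its tangent lines have order of contact at most $14$. The proofs give no bound on the number of cones.

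**Keywords** Convex polynomial optimization · Second-order cone programming · Robust optimization · Semidefinite extension degree

**Mathematics Subject Classification** 90C22 · 90C29 · 90C46 · 14P20

## 1 Introduction

A basic question of robust optimization [5] is whether an uncertain convex problem has an exact conic counterpart. Linear constraints with ellipsoidal uncertainty lead to second-order cone programming (SOCP). Convex quadratic constraints with ellipsoidal uncertainty are usually handled by semidefinite programming (SDP), and SOCP counterparts are known for specially structured uncertain sets [11].

In higher degree, the theory rests on SOS-convexity [13], which is strictly stronger than convexity [2]. Exact SDP relaxations for robust SOS-convex problems are obtained in [14], and multiobjective and two-stage versions in [8, 15]. Sun, Tan and Teo [20] allow spectrahedral uncertainty in both objectives and constraints. Under a constraint qualification, they characterize robust weakly efficient solutions by sum of squares conditions. These conditions use a matrix of order $\binom{n+d/2}{n}$ for $n$ variables and degree $d$. They ask whether SOCP duals exist for wider classes of convex polynomial problems. The SOCP results in [9, 21] require scaled diagonally dominant certificates of convexity, and so concern a subclass of the SOS-convex problems.

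Real algebraic geometry offers another approach. Not every convex semialgebraic set has a semidefinite representation [16], but smooth convex bodies of positive curvature do [13]. Scheiderer [18] recently proved that Nash-smooth bodies of positive curvature are even second-order cone representable. However, Hessians of convex polynomials, and of their worst cases over an uncertain set, can degenerate along complicated sets. His theorem does not apply there.

In this paper, we replace positive curvature by a bound on the order of contact with tangent lines. Our results are as follows.

1. Over a polytope, the epigraph of a convex Nash function with order of contact at most $d$ is second-order cone representable if $d\le14$. For $d>14$, it has a semidefinite representation with blocks of order $\lfloor d/4\rfloor+1$ (Theorem 4.1).
2. The same holds for Nash-smooth convex bodies, the case $d=2$ being [18, Theorem 1.2]. Moreover, blocks of order $\lfloor n/2\rfloor+1$ suffice for every such body in $\mathbb R^n$ (Corollary 4.1).
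3. The bounds in item 1 hold for robust convex polynomial problems of degree $d$ over a polytope. Here the uncertain sets must be Nash-smooth with positive curvature, and the uncertainty must affect the function value at every point (Theorem 4.2). We obtain exact optimality conditions and duality without SOS-convexity or a constraint qualification (Theorems 4.3 and 5.1).

Item 3 answers the question of [20] for this class when $d\le14$. Example 4.1 shows that its last hypothesis cannot be omitted, even for quadratic constraints.

The proof uses $k$-positive maps between real closed fields, introduced into this subject by Bodirsky, Kummer and Thom [7], and Scheiderer's tensor evaluation [17]. We prove Jensen's inequality for such maps by repeatedly rescaling the function near a degenerate point. The weights are those of Schulz [19]. The induction resembles resolution of singularities by weighted blowings up [1], although no resolution theorem is used.

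The paper is organized as follows. Section 2 contains preliminaries, and Sect. 3 proves the Jensen inequality. Section 4 gives the conic representations and optimality conditions. Section 5 treats duality.

## 2 Preliminaries

A convex set has a *$k$-lift* if it is an affine image of the solution set of finitely many linear matrix inequalities of order at most $k$. The sets with a $2$-lift are the second-order cone representable sets. Throughout, $k\ge2$ and $d\ge2$.

**Lemma 2.1** [17, Lemma 1.4, Proposition 1.6, Corollary 1.9] *The class of sets with a $k$-lift is closed under affine images and preimages, finite intersections, and convex hulls of finite unions. If a set has a $k$-lift, so does the cone of affine functions that are nonnegative on it.*

**Lemma 2.2** [4, Theorem 3.9(b)] *A real univariate polynomial with at most $m+1$ terms that is nonnegative on $\mathbb R_+$ is a sum of polynomials $\tau^a\sigma(\tau)^2$ with $\deg\sigma\le\lfloor m/2\rfloor$.*

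A *Nash function* is an analytic semialgebraic function. A compact convex body is *Nash-smooth* if it is locally defined by one Nash inequality with nonzero gradient. Every Nash germ lies in an étale algebra over the polynomial ring [6, Chap. 8]. Taylor's formula in such an algebra takes the following form.

**Lemma 2.3** *Every Nash germ lies in an algebra $S=\mathbb R[\varphi_1,\dots,\varphi_r]$ of Nash germs, closed under differentiation, with the following property. Let $I\subset S\otimes S$ be the ideal generated by the differences $\varphi_i(h)-\varphi_i(h')$. Then, for all $\varphi\in S$ and $N\geq 1$,*
$$\varphi(h)-\sum_{|\alpha|<N}\partial^\alpha\varphi(h')\frac{(h-h')^\alpha}{\alpha!}\in I^N.$$

Write $D_f(x,y):=f(x)-f(y)-\nabla f(y)\cdot(x-y)$.

**Definition 2.1** A convex Nash function $f$ has *type at most $d$* at $x$ if, for every $v\ne0$, the function $\tau\mapsto D_f(x+\tau v,x)$ vanishes to order at most $d$ at $0$. We put
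$$k(n,d):=\begin{cases}2,& d\le14,\\ \min\{\lfloor d/4\rfloor+1,\ \lfloor (n+3)/2\rfloor\},& d>14.\end{cases}$$

Let $P$ be a convex Nash germ at $0\in\mathbb R^n$ of type at most $d$, with $P(0)=0$ and $\nabla P(0)=0$. By convexity, the sets $W_e(P):=\{v\mid P(\tau v)=O(\tau^e)\}$ are subspaces. Choose a basis $e_1,\dots,e_n$ adapted to this flag. The *orders* $d_1\le\dots\le d_n$ of $P$ along the basis vectors are even. Put
$$\lambda_i:=2/d_i,\quad \Lambda:=\operatorname{diag}(\lambda_i),\quad \Delta(s):=\operatorname{diag}(s^{\lambda_i}),\quad Q:=\{i\mid d_i=2\}.$$
The *weight* of $z^\alpha$ is $\mu=\mu(\alpha):=\sum_i\alpha_i\lambda_i$. The coordinate subspace $\mathbb R^Q$ can be chosen to be any complement of $\ker\nabla^2P(0)$. We normalize so that $\frac12z^\top\nabla^2P(0)z=\|z_Q\|^2$. The next lemma is due to Schulz [19].

**Lemma 2.4** *All Taylor monomials of $P$ have weight at least $2$. The part $P_0$ of weight $2$ is convex and positive outside $0$.*

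*Proof* As $s\downarrow0$, the nonnegative convex functions $s^{-2}P(\Delta(s)z)$ are bounded at the points $\pm e_i$, hence on their convex hull. So no monomial has weight below $2$, and these functions converge to $P_0$. The zero set of $P_0$ is convex and algebraic, hence a subspace, and it is invariant under $\Delta(s)$. If it were nonzero, it would contain an eigenvector $v$ of $\Lambda$, with eigenvalue $2/e$, say. But $P$ has order exactly $e$ along $v$, so $P_0(v)>0$. □

Now let $C\subset\mathbb R^n$ be a polytope. We consider
$$\text{(UP)}\qquad \min_{x\in C}\ \{(f_1(x,u_1),\dots,f_q(x,u_q))\mid g_j(x,v_j)\le0,\ j=1,\dots,m\},$$
where $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$ are uncertain.

**Definition 2.2** An uncertain function $h(x,v)=h^0(x)+v\cdot H(x)$, $v\in\mathcal V$, is *regular of degree $d$* if

(i) $h(\cdot,v)$ is a convex polynomial of degree at most $d$ for every $v\in\mathcal V$;

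(ii) $\mathcal V$ is a Nash-smooth compact convex body of positive curvature;

(iii) $H(x)\ne0$ for all $x\in\mathbb R^n$.

A convex polynomial of degree at most $d$ without uncertainty is also called regular of degree $d$.

**Remark 2.1** Condition (ii) holds for ellipsoids. By [18, Proposition 4.3], it holds for every Nash-smooth compact spectrahedron. Condition (iii) holds if one component of $H$ is a nonzero constant.

**Definition 2.3** Let $F_i(x):=\max_{u_i\in\mathcal U_i}f_i(x,u_i)$, $F:=(F_1,\dots,F_q)$ and
$$\mathcal F:=\{x\in C\mid g_j(x,v_j)\le0\ \ \forall v_j\in\mathcal V_j,\ j=1,\dots,m\}.$$
A point $\bar x\in\mathcal F$ is a *robust weakly efficient solution* of (UP) if no $x\in\mathcal F$ has $F_i(x)<F_i(\bar x)$ for all $i$.

## 3 A Jensen Inequality for $k$-Positive Maps

Let $K,K'$ be real closed fields containing $\mathbb R$. Let $\mathcal O\subset K$ be the ring of elements bounded by a real number, $\mathfrak m$ its ideal of infinitesimals, and $\operatorname{st}:\mathcal O\to\mathbb R$ the standard part. Define $\mathcal O',\mathfrak m'$ likewise. Real semialgebraic functions extend to $K$ and $K'$, and we use Tarski's transfer principle freely.

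An $\mathbb R$-linear map $L:K\to K'$ with $L1=1$ is *$k$-positive* if, applied entrywise, it preserves positive semidefiniteness of $k\times k$ matrices. Such a map preserves standard parts. For $a>0$ we have $La\cdot L(1/a)\ge1$, so $La>0$, and $L(a\,\cdot)/La$ is again $k$-positive. We write $\operatorname{Var}h:=Lh^2-(Lh)^2$.

This section proves the following theorem.

**Theorem 3.1** *Let $f$ be a convex Nash function near $\bar x\in\mathbb R^n$, of type at most $d$ at $\bar x$. If $L$ is $k(n,d)$-positive and $x\in\bar x+\mathfrak m^n$, then $Lf(x)\ge f(Lx)$.*

We first set up a calculus of error terms. Let
$$A:=K\otimes_{\mathbb R}K',\qquad B:=\mathcal O\otimes\mathcal O',\qquad B_0:=\mathfrak m B+\mathfrak m'B,$$
and extend $L$ to a $K'$-linear map $A\to K'$. For $\theta\in A$ and $0\le e\in K'$, write $\|\theta\|\le e$ if $|L(h\theta)|\le e$ for all $h\in K$ with $|h|\le1$.

Write $\theta=O(e)$ if $\|\theta\|\le ce$ for some real $c>0$, and $\theta=o(e)$ if this holds for all real $c>0$. Both classes are $B$-modules, and $B_0\cdot O(e)\subset o(e)$. We write $e\asymp e'$ if $e=O(e')$ and $e'=O(e)$. For $0\le a\in K$ and $u,v\in K+K'$, $2$-positivity and polarization give
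$$\|au^2\|\le L(au^2),\qquad \|uv\|\le\tfrac12(Lu^2+Lv^2).\tag{1}$$

An *increment* is an element of $\mathfrak m+\mathfrak m'$. For example, $h-h'$ is an increment if $h\in\mathcal O$ and $h'\in\mathcal O'$ have the same standard part. Given $0\le\varepsilon\in\mathfrak m'$, we define four $B$-modules.

- $M$ is generated by the increments $u$ with $Lu^2=O(\varepsilon)$.
- $M^\circ$ is generated by $B_0M$ and the increments $u$ with $Lu^2=o(\varepsilon)$.
- $T$ consists of the $\theta\in A$ for which, for some real $c>0$, all increments $u$ satisfy $\|\theta u\|\le c(\varepsilon+Lu^2)$.
- $T^\circ$ consists of the $\theta\in A$ for which this holds for every real $c>0$.

**Lemma 3.1**

(i) *We have $M\subset T$, and $T^\circ$ contains $M^\circ$, $B_0T$ and $O(\varepsilon)$. Moreover, $TM\subset O(\varepsilon)$ and $T^\circ M+TM^\circ\subset o(\varepsilon)$. An increment $u\in T$ has $Lu^2=O(\varepsilon)$, and an increment $u\in T^\circ$ has $Lu^2=o(\varepsilon)$. Finally, $M\subset O(\sqrt\varepsilon)$, and $T^\circ\subset o(\sqrt\varepsilon)$ if $\varepsilon>0$.*

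(ii) *Let $\varphi$ be a real Nash germ at $\bar h$. Let $h,h'$ be tuples over $\mathcal O,\mathcal O'$ with standard part $\bar h$, and let the entries of $\delta h:=h-h'$ lie in $M$. Then $\varphi(h)-\varphi(h')\in M$ and*
$$\varphi(h)-\varphi(h')-\nabla\varphi(h')\cdot\delta h=\tfrac12\delta h^\top\nabla^2\varphi(\bar h)\,\delta h+o(\varepsilon).$$

*Proof* (i) Scaling $u$ shows that $\theta\in T$ satisfies
$$\|\theta u\|\le c(N\varepsilon+Lu^2/N)\quad\text{for all real }N>0.\tag{2}$$
All assertions follow from (1) and (2). For an increment in $T$ or $T^\circ$, take $\theta=u$. For the last two assertions, multiply by a constant from $K'$.

(ii) Use Lemma 2.3. Put $u_i:=\varphi_i(h)-\varphi_i(h')$ and $\varepsilon^*:=\varepsilon+\sum_i Lu_i^2$. The case $N=2$ gives $u_i\in M+O(\varepsilon^*)$. Multiplying by $u_i$ and using (2), we get $\varepsilon^*=O(\varepsilon)$. So $u_i\in M$, and the cases $N=1,3$ give the claims. □

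For positive $s\in K$ and $t\in K'$, a *form of degree $\mu$* is a real linear combination of the elements $s^at^{\mu-a}$, with $a,\mu$ rational and $0\le a\le\mu$.

**Lemma 3.2** *Let $\Phi$ be a form of degree $\mu$ with a double zero at $s=t$. If $\mu=2$, then $\Phi=O(L(s-t)^2)$. If $\mu>2$ and $s,t$ are infinitesimal, then $\Phi=o(L(s-t)^2)$. For $0<a<2$, both forms*
$$(s^a-t^a)(s^{2-a}-t^{2-a}),\qquad G_a(s,t):=\tfrac a2s^2-s^at^{2-a}+(1-\tfrac a2)t^2$$
*satisfy $L\Phi\asymp L(s-t)^2$.*

*Proof* Choose $\nu=1/N$ such that all exponents are multiples of $\nu$. Then $\Phi$ is a real linear combination of the elements $s^at^b(s^\nu-t^\nu)^2$ with $a,b\in\nu\mathbb Z_+$ and $a+b=\mu-2\nu$. By (1), the norm of each is bounded by its $L$-value. For $(s-t)^2$ and for the two displayed forms, all these elements occur with positive coefficients. If $\mu>2$ and $s,t$ are infinitesimal, each element is a $B_0$-multiple of one of degree $2$. □

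Next, let $P_0$ be as in Lemma 2.4. Differentiating $\nabla P_0(\Delta(\tau)y)=\tau^2\Delta(\tau)^{-1}\nabla P_0(y)$ gives $\nabla^2P_0(y)\Lambda y=(2I-\Lambda)\nabla P_0(y)$. This is nonzero for $y\ne0$, so
$$(\Lambda y)^\top\nabla^2P_0(y)\,\Lambda y>0\qquad(y\ne0).\tag{3}$$
The following lemma is the only place where the value of $k(n,d)$ matters.

**Lemma 3.3** *Let $L$ be $k(n,d)$-positive. Let $y_0\ne0$ and $y_1$ be real vectors with zero $Q$-components. There is a real $c>0$ such that, for all positive $s\in K$ and $t\in K'$,*
$$L\,D_{P_0}(\Delta(s)y_0,\Delta(t)y_1)\ge c\operatorname{Var}s.$$

*Proof* We may discard the variables in $Q$. The case $y_1=0$ is clear, so let $y_1\ne0$.

Suppose first that $d>14$. The function $\Phi(\tau):=D_{P_0}(\Delta(\tau)y_0,y_1)$ grows like $\tau^2$. It is positive on $\mathbb R_+$, except possibly at one point $\tau_0>0$, where $\Phi''>0$ by (3). If there is no zero, put $\tau_0=1$. Then $\Phi-cG_{\lambda_n}(\cdot,\tau_0)\ge0$ on $\mathbb R_+$ for some real $c>0$.

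This difference is a polynomial in a root $\tau^\nu$, with at most $\min\{n,d/2-1\}+2$ terms. By Lemma 2.2, it is a sum of terms $\tau^a\sigma(\tau^\nu)^2$ with $\deg\sigma<k(n,d)$. At $\tau=s/t$, each has nonnegative $L$-value. Lemma 3.2 now gives the claim.

Suppose that $d\le14$. Group the variables into blocks $y_e$ according to their order $e$. For $e\in\{10,14\}$, the prime $e/2$ divides no other order. So every monomial of $P_0$ has degree $0$, $e/2$ or $e$ in $y_e$. A nonzero part of degree $e/2$ would make the lowest homogeneous part of the Hessian in $y_e$ odd, contrary to convexity. Hence $P_0$ is the sum of a form in $y_{10}$, a form in $y_{14}$, and a polynomial in $(y_4,y_6,y_8,y_{12})$.

Let $R$ be one of these summands. At a point $y$, put
$$a_e:=y_e\cdot\nabla_{y_e}R(y),\qquad \sigma_j:=\sum_e\min\{1,j/e\}\,a_e .$$
Euler's identity gives $\sum_e a_e/e=R$. We claim that $\sigma_j\ge(1+c)R$ for each order $j$ of $R$, with a real $c>0$ independent of $y$. For the two forms, $\sigma_j=jR$.

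For the third summand, the block degrees of a monomial satisfy $6i_4+4i_6+3i_8+2i_{12}=24$. Thus $R$ is even in $y_8$, and so $a_8\ge0$. Also, no monomial has total degree one in $(y_4,y_8,y_{12})$. Convexity therefore gives $R(y)\ge R(0,y_6,0,0)=R(0,-y_6,0,0)$. The tangent inequality at $y$ yields $a_4+2a_6+a_8+a_{12}\ge0$. Consequently,
$$\sigma_4=4R,\qquad \sigma_6=3R+\tfrac14(a_4+2a_6+a_8+a_{12})+\tfrac18a_8\ge3R,$$
$$\sigma_{12}=R+D_R(0,y),\qquad \sigma_8=\tfrac23\sigma_6+\tfrac13\sigma_{12}+\tfrac16a_8\ge\tfrac73R.$$
Since $D_R(0,y)\ge cR(y)$ by homogeneity and compactness, the claim follows.

Let $\psi_b(a):=\min\{a,b\}-ab/2$. The function $b\mapsto\sum_e\psi_b(2/e)a_e$ is piecewise linear on $[0,2]$ and vanishes at both ends. At a breakpoint $b=2/j$ it equals $b(\sigma_j-R)$. Hence, for a smaller $c\in(0,1)$,
$$\sum_e\psi(2/e)\,a_e\ge2c\,\psi(1)R$$
for all $\psi=\psi_b$. It follows for all concave piecewise linear $\psi$ on $[0,2]$ vanishing at both ends, as these are nonnegative combinations of the $\psi_b$. Summing over $R$ and integrating along $\theta\mapsto e^{-\theta\psi(\Lambda)}y$, we obtain
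$$P_0(e^{-\psi(\Lambda)}y)\le e^{-2c\psi(1)}P_0(y)\le\big(1-c(1-e^{-2\psi(1)})\big)P_0(y).$$

Let $\nu\mathbb Z$ contain $1$ and all $\lambda_i$. By homogeneity, every positive log-convex sequence $m(a)$, $a\in\nu\mathbb Z\cap[0,2]$, with $m(0)=1$ satisfies
$$m(2)P_0(y_0)-P_0(m(\Lambda)y_0)\ge c\,(m(2)-m(1)^2)P_0(y_0).$$
This statement transfers to $K'$. By $2$-positivity, it applies to $m(a)=Ls^a$. By convexity, its left side is then at most $L\,D_{P_0}(\Delta(s)y_0,\Delta(t)y_1)$. □

We also need a normal form. Let $\mathcal Y$ be the space of real vector fields spanned by $\partial_l$ for $l\notin Q$ and by $z_l\partial_i$ for $\lambda_l<\lambda_i$. These fields lower weights.

The map $Y\mapsto YP_0$ is injective on $\mathcal Y$. Indeed, if $YP_0=0$, the orbits of $Y$ are polynomial curves in bounded level sets, hence constant. Let $\pi$ be the orthogonal projection onto $\mathcal YP_0$ with respect to the monomial basis. It preserves weights, and it annihilates affine terms and terms of weight at least $2$. We apply it to germs through their Taylor series.

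**Lemma 3.4** *Let $g$ be a real convex polynomial with $\pi g=0$, such that all monomials of $g-P_0$ have degree at least $2$ and weight below $2$.*

(i) *The polynomial $g-\|z_Q\|^2$ does not depend on $z_Q$.*

(ii) *Let $y_0\in\mathbb R^n$ have zero $Q$-components, and let $(g,y_0)\ne(P_0,0)$. Then the orders $\hat d_i$ of $\hat P:=D_g(y_0+\cdot,y_0)$ satisfy $\hat d_i\le d_i$, with at least one strict inequality.*

*Proof* (i) For $i\in Q$, write $g=z_i^2+z_ib+c$, with $b,c$ independent of $z_i$. Convexity for all $z_i$ forces $b$ to be affine. For $l\notin Q$, the monomial $z_iz_l$ lies in $\mathcal YP_0$, so its coefficient in $g$ is zero. Thus $b=0$.

(ii) The polynomial $\hat P$ is $P_0$ plus terms of lower weight, so it is coercive. On each line through $0$ in $V_e:=\operatorname{span}\{e_i\mid d_i\le e\}$, it is therefore a nonzero polynomial of degree at most $e$. Hence $V_e\cap W_{e+1}(\hat P)=0$ for all $e$, and $\hat d_i\le d_i$.

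Suppose that equality holds for all $i$. Then these subspaces are complementary. So there is a linear $Y_1\in\mathcal Y$ with $(I+Y_1)e_l\in W_{d_l}(\hat P)$ for all $l$. By Lemma 2.4, $\hat P\circ(I+Y_1)$ has no terms of weight below $2$, so it equals $P_0$.

Translations in $\mathbb R^Q$ change $P_0$ only by affine functions. Thus $g(z)=P_0(z+Y(z))$ up to an affine function, for some $Y\in\mathcal Y$. Here $Y\ne0$, since $(g,y_0)\ne(P_0,0)$. Let $Y^*$ be the nonzero homogeneous component of $Y$ that lowers weights least. Then $Y^*P_0\ne0$ is the component of highest weight of $\pi g$, a contradiction. □

We now describe the objects to which the induction applies. Call a function of $z$ near a real point *admissible* if it has the form $\varphi(c',z)$, with $\varphi$ a real Nash germ and $c'$ a tuple over $\mathcal O'$. A finite sum $\sum_i\theta_i\varphi_i(z)$, with $\theta_i\in A$ and $\varphi_i$ admissible, is called $O(\varepsilon)$ if all $\theta_i$ are $O(\varepsilon)$. Its values and derivatives are then $O(\varepsilon)$. The same convention applies to the other classes.

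Consider the following data:

- a $k(n,d)$-positive map $L$ and a point $x\in\mathfrak m^n$;
- a real Nash germ $\Pi(\eta,z)$ at $(\bar\eta,0)$, with $\Pi(\cdot,0)=0$ and $\nabla_z\Pi(\cdot,0)=0$;
- parameters $\eta,\eta'$ over $\mathcal O,\mathcal O'$ with standard part $\bar\eta$;
- an element $\kappa\in A$, an affine function $\ell(z)$ and an affine vector field $\chi(z)$, both with coefficients in $A$.

Put $p:=\Pi(\eta,\cdot)$, $p':=\Pi(\eta',\cdot)$, $P:=\Pi(\bar\eta,\cdot)$, $\delta\eta:=\eta-\eta'$, $\xi:=\chi(0)$ and $\varepsilon:=L\ell(0)$. Primes on these objects do not denote derivatives. Define
$$\Theta(z,z'):=p(z)+\ell(z)-\kappa\big(p'(z')+\nabla p'(z')\cdot(z-z')\big)-\nabla p'(z')\cdot\chi(z),$$
$$\Gamma(z):=\nabla_\eta\Pi(\eta',z)\cdot\delta\eta+\ell(z)-(\kappa-1)p'(z)-\nabla p'(z)\cdot\chi(z).$$
Thus $\Gamma(z)$ is the expression $\Theta(z,z)$ with $p$ linearized in its parameters at $\eta'$.

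**Definition 3.1** These data form a *configuration* if

(C1) $p$ is convex on $\mathfrak m^n$, and $P$ is convex and of type at most $d$ at $0$;

(C2) $0\le\varepsilon\in\mathfrak m'$, the entries of $\delta\eta$ lie in $M$, and $\Gamma=O(\varepsilon)$;

(C3) $\kappa-1$ and the coefficients of $\chi$ lie in $T$, and their $L$-values are $O(\varepsilon)$;

(C4) there is a subspace $U\subset\mathbb R^n$, on which $\nabla^2P(0)$ is positive definite, such that $\xi\in T\otimes U+(T^\circ)^n$ and $\operatorname{Var}(v\cdot\nabla p(x))=o(\varepsilon)$ for all $v\in U$.

Informally, $\Theta$ is $D_f$ after rescaling, and $\varepsilon$ is the part of the Jensen gap found so far. Condition (C4) prevents later steps from cancelling it.

**Proposition 3.1** *Every configuration satisfies $L\Theta(x,x')\ge0$, where $x':=L(\kappa x+\chi(x))/L\kappa\in(\mathfrak m')^n$.*

*Proof* We use induction on the sum of the orders of $P$. Choose coordinates as in Lemma 2.4, with $U\subset\mathbb R^Q$.

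Let $c_\alpha,c'_\alpha$, for $2\le|\alpha|\le d+1$, be the Taylor coefficients of $p,p'$ at $0$. By Lemma 3.1(ii), $c_\alpha-c'_\alpha\in M$. The Taylor coefficients of $\Gamma$ give
$$\nabla\ell=\nabla^2p'(0)\xi+O(\varepsilon),\qquad c_\alpha-c'_\alpha=(\kappa-1)c'_\alpha+[\nabla p'\cdot\chi]_\alpha+O(\varepsilon),\tag{4}$$
where $[\,\cdot\,]_\alpha$ is the coefficient of $z^\alpha$. In particular, $c'_\alpha=Lc_\alpha+O(\varepsilon)$. With $\delta z:=z-z'$, we also have the identity
$$\Theta(z,z')=\Gamma(z')+E+\nabla\ell\cdot\delta z-\nabla p'(z')\cdot\big((\kappa-1)\delta z+\chi(z)-\chi(z')\big),\tag{5}$$
where
$$E:=p(z)-p'(z')-\nabla_\eta\Pi(\eta',z')\cdot\delta\eta-\nabla p'(z')\cdot\delta z.$$

After a change of origin, $p,p'$ acquire affine parts $a,a'$. We always remove them and add $a-\kappa a'-\nabla a'\cdot\chi$ to $\ell$. This leaves $\Theta$ unchanged and gives $\ell(0)=\Theta(0,0)$. By Lemma 3.1(ii), it preserves the estimate for $\Gamma$.

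**Step 1: Recentering.** We arrange that
$$\pi p=0,\qquad \nabla_Qp(x)=0,\tag{6}$$
while keeping (C1)–(C3).

Let $\zeta(y):=y+u+Y(y)$, where $u$ has only $Q$-components and $Y\in\mathcal Y\otimes\mathfrak m$. The linearization of the equation $\pi(p\circ\zeta)=0$ in $Y$ is $Y\mapsto\pi(YP)$. It is block triangular by weight, with diagonal $Y\mapsto YP_0$, so it is invertible. The implicit function theorem gives $Y$ as a Nash function of $(\eta,u)$. The equation $\nabla_Qp(\zeta(0))=\nabla_Qp(x)$ has linearization $2I$ in $u$, so it has an infinitesimal solution $u$.

Put $\zeta':=L\zeta$ coefficientwise and $\varepsilon_1:=\varepsilon+\sum_i\operatorname{Var}u_i$. In this step, all classes refer to $\varepsilon_1$. By Lemma 3.1(ii), the coefficients of $\zeta-\zeta'$ lie in $M$. Substitute $z=\zeta(y)$ and $z'=\zeta'(y')$ in $\Theta$, and add the coefficients of $\zeta$ to the parameters. The new vector field is
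$$(\nabla\zeta')^{-1}\big(\kappa(\zeta(y)-\zeta'(y))+\chi(\zeta(y))\big).$$
It satisfies (C3), since $TM\subset O(\varepsilon_1)$. The new points are $\zeta^{-1}(x)$ and $\zeta'^{-1}(x')$, and $P$ is unchanged. The linear part of $\zeta$ fixes $\mathbb R^Q$ pointwise, so (6) holds. The new $\Gamma$ is the right side of (5) at $y'=y$ with $E$ omitted. Hence it is $O(\varepsilon_1)$.

At $z=\zeta(0)$ and $z'=\zeta'(0)$, formulas (4), (5) and Lemma 3.1(ii) give
$$\Theta(z,z')=\ell(0)+\sum_{i\in Q}(u_i-Lu_i)^2+\xi\cdot\nabla^2P(0)\delta z+o(\varepsilon_1).$$
For $v\in U$, we have
$$v\cdot\nabla p(z)-v\cdot\nabla p'(z')\equiv v\cdot\nabla^2P(0)\delta z\pmod{T^\circ}.$$
Here $v\cdot\nabla p(z)=v\cdot\nabla p(x)$ has variance $o(\varepsilon)$, and $L\delta z=0$. Hence $v\cdot\nabla^2P(0)\delta z\in M^\circ$. By (C4), the term containing $\xi$ is $o(\varepsilon_1)$. The new value of $\varepsilon$ is therefore $\varepsilon_1+o(\varepsilon_1)$, and (C2) holds.

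We return to the old notation and assume (6). If $x=0$, then $x'=O(\varepsilon)$ and $L\Theta(x,x')=\varepsilon+O(\varepsilon^2)\ge0$. So let $x\ne0$.

**Step 2: Choice of scale.** Let $s\in\mathfrak m$ be the largest of the elements $|x_i|^{1/\lambda_i}$ and $|c_\alpha|^{1/(2-\mu)}$ with $\mu=\mu(\alpha)<2$. Put
$$\tilde p:=s^{-2}p\circ\Delta(s),\quad \tilde c_\alpha:=s^{\mu-2}c_\alpha,\quad \tilde x:=\Delta(s)^{-1}x,\quad g:=\operatorname{st}\tilde p,\quad y_0:=\operatorname{st}\tilde x.$$
The polynomial $g=\sum_\alpha g_\alpha y^\alpha$ satisfies the hypotheses of Lemma 3.4. By (6) and Lemma 3.4(i), $y_0$ has zero $Q$-components. By the choice of $s$, $(g,y_0)\ne(P_0,0)$. We now adjust $s$ by a positive unit of $\mathcal O$, which preserves these properties.

*Case A: $g=P_0$.* Then $y_0\ne0$. We multiply $s$ by an element of $1+\mathfrak m$ so that
$$\Lambda y_0\cdot\big(\nabla\tilde p(\tilde x)-\nabla\tilde p(y_0)\big)=0.\tag{7}$$
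This is possible by the intermediate value theorem. Indeed, by (3), the standard part of the left side, as a function of the multiplier, has a simple zero at $1$.

*Case B: $g\ne P_0$.* We pick $\alpha_0$ with $\mu_0:=\mu(\alpha_0)<2$ and $g_{\alpha_0}\ne0$, and arrange that $c_{\alpha_0}=\pm s^{2-\mu_0}$.

From now on, $M,M^\circ,T,T^\circ$ refer to
$$\varepsilon_1:=\varepsilon+\operatorname{Var}s+\sum_\alpha\operatorname{Var}(s\tilde c_\alpha).$$
Call $s$ *concentrated* if $\varepsilon_1=o((Ls)^2)$, and then put $t:=Ls$. Otherwise put $t:=\sqrt{\varepsilon_1}$. In both cases, $0<t\in\mathfrak m'$, $\varepsilon_1=O(t^2)$ and $s-t\in M$. For rational $\gamma>0$ and $a\in[0,2]$, Lemma 3.2 gives
$$s^{1+\gamma}-t^{1+\gamma},\quad s(s^\gamma-t^\gamma),\quad t(s^\gamma-t^\gamma)\ \in M^\circ,\tag{8}$$
$$s^at^{2-a}=t^2+at(s-t)+O(\varepsilon_1).\tag{9}$$
For (8), note that the last two elements differ from the first by elements of $B_0(s-t)$.

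Put $\tilde p':=t^{-2}p'\circ\Delta(t)$ and $\tilde c'_\alpha:=t^{\mu-2}c'_\alpha$. We claim that
$$\tilde c'_\alpha\in\mathcal O',\qquad s\tilde c_\alpha-t\tilde c'_\alpha\in M.\tag{10}$$
For $\mu>2$, this follows from (8). For $\mu\le2$, we have
$$\tilde c'_\alpha=L\big((s/t)^{2-\mu}\tilde c_\alpha\big)+O(\varepsilon t^{\mu-2}).\tag{11}$$
By (9), $t\tilde c'_\alpha=L(s\tilde c_\alpha)+O(\sqrt{\varepsilon_1})$, and (10) follows from the definition of $\varepsilon_1$. From (8) and (10),
$$t(\tilde c_\alpha-\tilde c'_\alpha)\in M,\qquad s^{1+\gamma}\tilde c_\alpha-t^{1+\gamma}\tilde c'_\alpha\in M^\circ\quad(\gamma>0).\tag{12}$$

In Steps 3 and 4 we shall verify that
$$s\tilde c_\alpha-t\tilde c'_\alpha\in M^\circ\quad\text{whenever }g_\alpha=0.\tag{13}$$
We first record its consequences. For $\mu=\mu(\alpha)\le2$,
$$(c_\alpha-c'_\alpha)(s^\mu-t^\mu)=O(\varepsilon_1),\quad\text{and this product is }o(\varepsilon_1)\text{ if (13) holds.}\tag{14}$$
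Indeed, by (4), $c_\alpha-c'_\alpha$ is, up to $O(\varepsilon)$, a combination with coefficients in $T$ of the $c'_\beta$ with $\beta\in\{\alpha,\ \alpha+e_i,\ \alpha+e_i-e_l\}$. Modulo $B_0M$,
$$c'_\beta(s^\mu-t^\mu)\equiv s^{1+\gamma}\tilde c_\beta-t^{1+\gamma}\tilde c'_\beta,\qquad\gamma:=1+\mu-\mu(\beta)\ge0.$$
If $\gamma=0$, then $\beta=\alpha+e_i$ with $i\in Q$, and $g_\beta=0$ by Lemma 3.4(i). So (10), (12) and (13) give (14).

Moreover,
$$\text{in Case B, (13) implies }\operatorname{Var}s=o(\varepsilon_1).\tag{15}$$
To see this, apply $L$ to (14) with $\alpha=\alpha_0$. Since $c'_{\alpha_0}=Lc_{\alpha_0}+O(\varepsilon)$, we get $Ls^2-Ls^{2-\mu_0}\,Ls^{\mu_0}=o(\varepsilon_1)$. With $t_0:=(Ls^{\mu_0})^{1/\mu_0}$, the left side equals
$$L\big((s^{2-\mu_0}-t_0^{2-\mu_0})(s^{\mu_0}-t_0^{\mu_0})\big)\asymp L(s-t_0)^2\ge\operatorname{Var}s.$$

**Step 3: $s$ is not concentrated.** Here $t^2=\varepsilon_1$ and $Ls^2=O(t^2)$, so $s\mathfrak m+t\mathfrak m'\subset M^\circ$. In particular, $\varepsilon_1\asymp\varepsilon+\operatorname{Var}s$.

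Let $m(a):=\operatorname{st}L((s/t)^a)$ for rational $a\in[0,2]$. It is finite by (9). By (11),
$$\operatorname{st}\tilde p'(y)=\sum_{\mu\le2} g_\alpha m(2-\mu)y^\alpha.$$
Hence (13) holds.

By the definition of $x'$,
$$L\Theta(x,x')=Lp(x)+L\ell(x)-L\kappa\cdot p'(x').$$
The entries of $\nabla^2p(0)x$ lie in $s\mathfrak m$, by Lemma 3.4(i) and because $(y_0)_Q=0$. So (4) gives $L\ell(x)=\varepsilon+o(t^2)$. By (C3) and $B_0T\subset o(t)$, we have $x'=Lx+o(t)$. Thus $\operatorname{st}\Delta(t)^{-1}x'=y_1:=m(\Lambda)y_0$, and
$$\operatorname{st}\frac{L\Theta(x,x')}{t^2}=\operatorname{st}\frac{\varepsilon}{t^2}+J,\qquad J:=m(2)g(y_0)-\sum_{\mu\le2} g_\alpha m(2-\mu)y_1^\alpha.$$

In Case A, Lemma 3.3 gives
$$J=\operatorname{st}\big(t^{-2}LD_{P_0}(\Delta(s)y_0,\Delta(t)y_1)\big)\ge c\operatorname{st}(t^{-2}\operatorname{Var}s).$$
In Case B, (15) gives $\varepsilon\asymp t^2$ and $m(2)=m(1)^2$. Since $m$ is log-convex and $m(0)=1$, we get $m(a)=m(1)^a$, and so $J=0$. In both cases $L\Theta(x,x')>0$.

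**Step 4: $s$ is concentrated.** We construct a new configuration. Put
$$\tilde L:=L(s^2\,\cdot)/Ls^2,\qquad\tilde\varepsilon:=\varepsilon_1/t^2\in\mathfrak m',\qquad\tilde\Theta(y,y'):=s^{-2}\Theta(\Delta(s)y,\Delta(t)y').$$
Classes with a tilde refer to $\tilde L$ and $\tilde\varepsilon$. Since $Ls^2\asymp t^2$, we have $\theta=O(\varepsilon_1)$ if and only if $\theta/s^2=\tilde O(\tilde\varepsilon)$.

For an increment $u=h-h'$ with $h\in\mathfrak m$ and $h'\in\mathfrak m'$, let $\hat u:=sh-th'$. Then $tu=\hat u-h(s-t)$ and $su=\hat u-h'(s-t)$. The second identity and (1) give
$$|L(s^2u^2)-L\hat u^2|\le2|h'|\,(L\hat u^2+\varepsilon_1).\tag{16}$$
Together with the first identity, this shows that
$$(t/s^2)\,T\subset\tilde T,\qquad (t/s^2)\,T^\circ\subset\tilde T^\circ.\tag{17}$$

*The new parameters.* Write
$$\Pi(\eta,z)=\sum_{|\alpha|\le d+1}c_\alpha z^\alpha+\sum_{|\alpha|=d+2}b_\alpha(\eta,z)z^\alpha$$
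with real Nash germs $b_\alpha$. Near any real point, $\tilde p(y)$ is a Nash function of $y$ and of the parameters $\eta$, $\tilde c_\alpha$ and finitely many powers $s^\gamma$ with $\gamma>0$. The corresponding parameters of $\tilde p'$ are $\eta'$, $\tilde c'_\alpha$ and $t^\gamma$. By (12), $\operatorname{st}\tilde c'_\alpha=g_\alpha$. By (8), (10) and (16), all parameter differences lie in $\tilde M$. Those of $\eta$ and $s^\gamma$ even lie in $\tilde M^\circ$.

*Condition (C3).* The kernel $\tilde\Theta$ has the required form, with $\tilde\kappa=\kappa t^2/s^2$ and
$$\tilde\chi_i(y)=s^{-2}t^{2-\lambda_i}\big(\kappa(s^{\lambda_i}-t^{\lambda_i})y_i+\chi_i(\Delta(s)y)\big).$$
Note that $s^2(\tilde\kappa-1)=t^2(\kappa-1)-2t(s-t)-(s-t)^2$. Put $\rho:=t(s-t)/s^2\in\tilde T$. By (9) and (17),
$$\tilde\kappa-1\equiv-2\rho,\qquad\tilde\chi(y)\equiv\rho\Lambda y+(t/s^2)\,\xi_Q\pmod{\tilde T^\circ}.\tag{18}$$
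By (8), (9), (C3) and $L(s-t)=0$, the $L$-values of $s^2(\tilde\kappa-1)$ and of the coefficients of $s^2\tilde\chi$ are $O(\varepsilon_1)$. So (C3) holds for $\tilde L$ and $\tilde\varepsilon$.

*The estimate for $\tilde\Gamma$.* We use (5) with $z=\Delta(s)y$ and $z'=\Delta(t)y$, near any real value of $y$.

The last term of (5) is $o(\varepsilon_1)$, by (8) and $\partial_ip'(z')=t^{2-\lambda_i}\partial_i\tilde p'(y)$. By (4),
$$\nabla\ell\cdot\delta z=\xi\cdot\big(\nabla^2p(0)z-\nabla^2p'(0)z'\big)+o(\varepsilon_1).$$
The $i$-th entry of the bracket is a real combination of the elements $(s^{2-\lambda_i}\tilde c_\alpha-t^{2-\lambda_i}\tilde c'_\alpha)y_l$ with $\alpha=e_i+e_l$. So this term is $O(\varepsilon_1)$. If (13) holds, it is $o(\varepsilon_1)$ at $y=y_0$, by (12) and Lemma 3.4(i).

To compute $E$, define
$$\Phi_\alpha:=s^\mu-t^\mu-\sum_l\alpha_lt^{\mu-\lambda_l}(s^{\lambda_l}-t^{\lambda_l}).$$
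This is a form of degree $\mu$ with a double zero at $s=t$. A monomial with $|\alpha|\le d+1$ contributes to $E$ the term
$$y^\alpha\big((c_\alpha-c'_\alpha)(s^\mu-t^\mu)+c'_\alpha\Phi_\alpha+o(\varepsilon_1)\big).$$
For $\mu>2$, this is $o(\varepsilon_1)$. For $\mu\le2$, it is $O(\varepsilon_1)$, by (14), Lemma 3.2 and $c'_\alpha=t^{2-\mu}\tilde c'_\alpha$.

A monomial with $|\alpha|=d+2$ has $\mu>2$. It contributes
$$y^\alpha\big(\dot b_\alpha\,(s^\mu-t^\mu)+b_\alpha(\eta',z')\Phi_\alpha+s^\mu r_\alpha\big),$$
where $\dot b_\alpha$ is the linear term in $(\delta\eta,\delta z)$ of $b_\alpha(\eta,z)-b_\alpha(\eta',z')$, and $r_\alpha$ is the remainder. The first two summands are $o(\varepsilon_1)$, by (8) and Lemma 3.2. For real $y$, Lemma 3.1(ii) applied to $\tilde L$ gives $s^2r_\alpha=O(\varepsilon_1)$, so the third is $o(\varepsilon_1)$. For variable $y$, linearizing $\tilde p$ in its parameters amounts to deleting the $r_\alpha$, up to products of two elements of $\tilde M$.

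It follows that $\tilde\Gamma=\tilde O(\tilde\varepsilon)$ near every real point. Moreover, if (13) holds, then
$$\Theta(\Delta(s)y_0,\Delta(t)y_0)=\ell(0)+\sum_{\mu\le2}g_\alpha y_0^\alpha\,t^{2-\mu}\Phi_\alpha+o(\varepsilon_1).\tag{19}$$

*The new value of $\varepsilon$.* The estimate for $\tilde\Gamma$ near $0$ gives the analogue of (4). By (18) and Lemma 3.4(i), it reads
$$\tilde c_\alpha-\tilde c'_\alpha\equiv(\mu-2)g_\alpha\rho\pmod{\tilde T^\circ}.\tag{20}$$
If $g_\alpha=0$, then (20) and (16) prove (13). In Case B, (15) now gives $\rho\in\tilde T^\circ$. In Case A, $(\mu-2)g_\alpha=0$ for all $\alpha$.

So in both cases all parameter differences lie in $\tilde M^\circ$. By (16), $\operatorname{Var}(s(\tilde c_\alpha-g_\alpha))=o(\varepsilon_1)$. Hence $\varepsilon_1\asymp\varepsilon+\operatorname{Var}s$.

In Case A, the sum in (19) is $D_{P_0}(\Delta(s)y_0,\Delta(t)y_0)$. Its $L$-value is positive of order $\operatorname{Var}s$, or zero if $\operatorname{Var}s=0$, by Lemmas 3.2 and 3.3. In Case B, the sum is $O(\operatorname{Var}s)=o(\varepsilon_1)$. In both cases,
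$$0\le\tilde L\tilde\Theta(y_0,y_0)\asymp\tilde\varepsilon.$$
After moving the origin of both arguments to $y_0$, we therefore have (C2) and (C3), with the point $\tilde x-y_0\in\mathfrak m^n$.

*Conditions (C1) and (C4).* The new real germ is $D_g(y_0+\cdot,y_0)$. By Lemma 3.4(ii), (C1) holds and the sum of the orders has decreased.

Take $U:=\mathbb R^Q+\mathbb R\Lambda y_0$ in Case A and $U:=\mathbb R^Q$ in Case B. By Lemma 3.4(i) and (3), $\nabla^2g(y_0)$ is positive definite on $U$. The condition on $\tilde\chi(y_0)$ follows from (18).

Finally, consider $v\cdot(\nabla\tilde p(\tilde x)-\nabla\tilde p(y_0))$. In Case A it vanishes for $v=\Lambda y_0$, by (7). For $v\in\mathbb R^Q$ it equals $-v\cdot\nabla\tilde p(y_0)$, by (6). This is a Nash function of parameters whose $\tilde L$-variances are $o(\tilde\varepsilon)$. By Lemma 3.1(ii), its own $\tilde L$-variance is $o(\tilde\varepsilon)$.

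Thus we have a configuration. Its primed point is $\Delta(t)^{-1}x'-y_0$. The induction hypothesis gives $L\Theta(x,x')/Ls^2\ge0$. □

*Proof of Theorem 3.1* Take $\Pi(z):=D_f(\bar x+z,\bar x)$ without parameters, $\kappa=1$, $\ell=0$, $\chi=0$, $U=0$, and the point $x-\bar x$. This is a configuration with $\varepsilon=0$. The quantity in Proposition 3.1 is $Lf(x)-f(Lx)$. □

## 4 Robust Optimality Conditions

We first turn Theorem 3.1 into a representation theorem. The last step of the proof is the passage from factorizations to lifts of [12].

**Theorem 4.1** *Let $f$ be a convex Nash function on an open convex set $\Omega\subset\mathbb R^n$. Let $C\subset\Omega$ be a polytope, and suppose that $f$ has type at most $d$ at every point of $C$. Then $\{(x,\tau)\mid x\in C,\ f(x)\le\tau\}$ has a $k(n,d)$-lift.*

*Proof* Let $k:=k(n,d)$. Call $X\subset C$ *good* if there are finitely many maps $A_i,B_i$, with positive semidefinite $k\times k$ values, such that
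$$D_f(x,y)=\sum_i\langle A_i(x),B_i(y)\rangle\qquad(x\in X,\ y\in C).\tag{21}$$
Subsets and finite unions of good sets are good.

Suppose that $C$ is not good. Then some ultrafilter $\mathfrak U$ on $C$ contains no good set. Let $K:=\mathbb R^C/\mathfrak U$ be the ultrapower, and let $x\in K^n$ be the class of the identity map. Fix an $\mathbb R$-linear section $\sigma:K\to\mathbb R^C$ of the quotient map with $\sigma(1)=1$.

Let $\mathcal A$ be a finite set of positive semidefinite $k\times k$ matrices over $K$ containing the identity. Choose $X\in\mathfrak U$ on which $\sigma(x)$ is the identity map, $\sigma(f(x))=f$, and $\sigma(N)\succeq0$ for all $N\in\mathcal A$. Consider the finite-dimensional cone of functions on $X$ of the form
$$\sum_{N\in\mathcal A}\langle\sigma(N)(\cdot),B_N\rangle,\qquad B_N\succeq0.$$
This cone is closed. Indeed, we may restrict $B_N$ to the span of the ranges of the values of $\sigma(N)$. A finite sum of these values is positive definite on that span, so a convergent sequence of functions has bounded matrices $B_N$.

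Since $X$ is not good, there is $y_{\mathcal A}\in C$ such that $D_f(\cdot,y_{\mathcal A})$ lies outside the cone. Take a linear functional that is nonnegative on the cone and negative at this function. After adding a small multiple of a point evaluation and scaling, it maps $1$ to $1$. Composing with $\sigma$ gives a linear map $L_{\mathcal A}:K\to\mathbb R$ with $L_{\mathcal A}N\succeq0$ for $N\in\mathcal A$ and
$$L_{\mathcal A}f(x)<f(y_{\mathcal A})+\nabla f(y_{\mathcal A})\cdot(L_{\mathcal A}x-y_{\mathcal A}).$$

Take the ultraproduct along an ultrafilter containing all the sets $\{\mathcal A\mid N\in\mathcal A\}$. We obtain a $k$-positive map $L:K\to K'$ and a $K'$-point $y$ of $C$ satisfying the same strict inequality. Since $\operatorname{st}Lx=\operatorname{st}x\in C$, convexity gives $Lf(x)<f(Lx)$. This contradicts Theorem 3.1.

So (21) holds with $X=C$. Consider the pairs $(x,\tau)$ with $x\in C$ for which there exist $w\ge0$ and $Z_i\succeq0$ such that
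$$\tau-f(y)-\nabla f(y)\cdot(x-y)=w+\sum_i\langle Z_i,B_i(y)\rangle\quad\text{for all }y\in C.$$
These affine equations in $(x,\tau,w,Z)$ reduce to finitely many, so this set of pairs has a $k$-lift. By (21), it contains every pair with $x\in C$ and $f(x)\le\tau$. Taking $y=x$ shows that it contains no others. □

**Corollary 4.1** *Let $S\subset\mathbb R^n$, $n\ge2$, be a Nash-smooth compact convex body. If all tangent lines have order of contact at most $d$ with $\partial S$, then $S$ has a $k(n-1,d)$-lift. In particular, $S$ is second-order cone representable if $d\le14$. Every Nash-smooth compact convex body in $\mathbb R^n$ has a $(\lfloor n/2\rfloor+1)$-lift.*

*Proof* Near each boundary point, $S$ is the epigraph of a convex Nash function of $n-1$ variables and of type at most $d$. By compactness, $\partial S$ is covered by finitely many subsets of $S$ that are truncated epigraphs over boxes. Their convex hull is $S$, so Theorem 4.1 and Lemma 2.1 apply.

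A compact analytic hypersurface contains no segment. The order of contact is therefore finite, and it is bounded because it is upper semicontinuous on the unit tangent bundle. Finally, $k(n-1,d)\le\lfloor n/2\rfloor+1$ for every $d$. □

We now come to the robust counterpart. The point is that taking the worst case does not raise the order of contact above the degree.

**Theorem 4.2** *Let $h$ be regular of degree $d$, and let $C\subset\mathbb R^n$ be a polytope. Then*
$$\{(x,\tau)\mid x\in C,\ h(x,v)\le\tau\ \ \forall v\in\mathcal V\}$$
*has a $k(n,d)$-lift. In particular, it is second-order cone representable if $d\le14$.*

*Proof* Let $\sigma_{\mathcal V}$ be the support function of $\mathcal V$. The Gauss map of $\partial\mathcal V$ is a Nash diffeomorphism. Hence $\sigma_{\mathcal V}$ is Nash outside $0$, and its Hessian at $a\ne0$ has kernel $\mathbb Ra$. Since $H$ has no real zero,
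$$f(x):=\max_{v\in\mathcal V}h(x,v)=h^0(x)+\sigma_{\mathcal V}(H(x))$$
is a convex Nash function on $\mathbb R^n$.

Fix $x$ and $w\ne0$. Let $v$ be the maximizer at $x$, and put $a(\tau):=H(x+\tau w)$. Then
$$D_f(x+\tau w,x)=D_{h(\cdot,v)}(x+\tau w,x)+\big(\sigma_{\mathcal V}(a(\tau))-v\cdot a(\tau)\big).\tag{22}$$
Both terms are nonnegative. If the first is not identically zero, then (22) vanishes to order at most $d$.

Otherwise, for every $\tau$, the nonnegative affine function $u\mapsto\frac{d^2}{d\tau^2}h(x+\tau w,u)$ on $\mathcal V$ vanishes at $v$. Its gradient $\ddot a(\tau)$ is therefore normal to $\partial\mathcal V$ at $v$, so it is parallel to $a(0)$. Hence $a(\tau)\equiv\tau\dot a(0)$ modulo $\mathbb Ra(0)$. If $\dot a(0)\notin\mathbb Ra(0)$, then (22) vanishes to order $2$. If $\dot a(0)\in\mathbb Ra(0)$, then (22) vanishes near $0$, and by analyticity on the whole line.

Thus, along each line, $f$ is either affine or has order of contact at most $d$. The same is clear for a polynomial without uncertainty. A finite convex function that is affine on one line is affine, with the same slope, on all parallel lines. These directions form a subspace. So $f$ is the sum of a linear function and a convex Nash function of type at most $d$ on the quotient space. Theorem 4.1, applied over the image of $C$, and Lemma 2.1 complete the proof. □

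The following example shows that condition (iii) of Definition 2.2 cannot be omitted. The obstruction is that of Fawzi [10] and Averkov [3].

**Example 4.1** Let $x\in\mathbb R^2$, let $Z$ be a symmetric $2\times2$ matrix, and let $C:=[-1,1]^5$ in the variables $(x,Z)$. For $v$ in the unit disc, put
$$h(x,Z,v):=\left\langle\begin{pmatrix}1+v_1&v_2\\v_2&1-v_1\end{pmatrix},\ xx^\top-Z\right\rangle.$$
Conditions (i) and (ii) hold with $d=2$. The robust constraint $h\le0$ says that $Z\succeq xx^\top$.

The feasible set contains the points $(x_\tau,x_\tau x_\tau^\top)$ with $x_\tau=(\tau,\tau^2)$ and $0\le\tau\le1$. Given two of them, let $b+a\cdot x=0$ be the line through their $x$-parts. The affine function $b^2+2b\,a\cdot x+a^\top Za$ is nonnegative on the feasible set, and it vanishes at exactly these two of the points. A closed convex semialgebraic set containing infinitely many points with this pairwise property has no $2$-lift [17, Theorem 2.13].

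Now replace $h$ by $h+\delta v_3$, with $(v_1,v_2,v_3)$ in the unit ball. For every $\delta\ne0$, this function is regular. By Theorem 4.2, the robust feasible set in $C$ is second-order cone representable.

Assume from now on that all $f_i$ and $g_j$ are regular of degree $d$. By Theorem 4.2 and Lemma 2.1, the upper image $\mathcal P:=F(\mathcal F)+\mathbb R^q_+$ has a $k(n,d)$-lift. So does the cone of affine functions nonnegative on $\mathcal P$. Hence there are symmetric matrices $\mathcal M_1,\dots,\mathcal M_N$ of order at most $k(n,d)$, affine in $(\alpha,\beta,w)$, such that
$$\alpha\cdot y\ge\beta\ \ \forall y\in\mathcal P\quad\Longleftrightarrow\quad\exists w:\ \mathcal M_l(\alpha,\beta,w)\succeq0,\ \ l=1,\dots,N.\tag{23}$$
These matrices depend only on the data of (UP).

**Theorem 4.3** *Let all functions in (UP) be regular of degree $d$. Then $\bar x\in\mathcal F$ is a robust weakly efficient solution of (UP) if and only if there exist $\alpha\in\mathbb R^q_+$ with $\sum_i\alpha_i=1$ and a vector $w$ such that*
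$$\mathcal M_l\big(\alpha,\alpha\cdot F(\bar x),w\big)\succeq0,\qquad l=1,\dots,N.\tag{24}$$
*For $d\le14$, this is a second-order cone system in $(\alpha,w)$.*

*Proof* ($\Rightarrow$) The convex set $\mathcal P$ is disjoint from $F(\bar x)-\operatorname{int}\mathbb R^q_+$. Separation gives $\alpha\in\mathbb R^q_+$ with $\sum_i\alpha_i=1$ and $\alpha\cdot y\ge\alpha\cdot F(\bar x)$ on $\mathcal P$. Then (23) gives (24).

($\Leftarrow$) By (23), $\alpha\cdot F(x)\ge\alpha\cdot F(\bar x)$ for all $x\in\mathcal F$. So no feasible point improves all objectives strictly. □

## 5 SOCP Dual Problem

With the matrices in (23), we associate with (UP) the dual problem
$$\text{(RD)}\qquad\max_{\omega,\alpha,w}\ \Big\{\omega\in\mathbb R^q\ \Big|\ \mathcal M_l(\alpha,\alpha\cdot\omega,w)\succeq0,\ l=1,\dots,N,\ \ \alpha\in\mathbb R^q_+,\ \sum_i\alpha_i=1\Big\}.$$
A feasible point is *weakly efficient* if no feasible point has a strictly larger $\omega$ in every component. As in the dual of [20], the term $\alpha\cdot\omega$ is bilinear. For fixed $\alpha$, the constraints are linear matrix inequalities of order at most $k(n,d)$.

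**Theorem 5.1** *Let all functions in (UP) be regular of degree $d$, and let $\mathcal F\ne\emptyset$.*

(i) *If $x\in\mathcal F$ and $(\omega,\alpha,w)$ is feasible for (RD), then $F(x)-\omega\notin-\operatorname{int}\mathbb R^q_+$.*

(ii) *If $\bar x$ is a robust weakly efficient solution of (UP), then (RD) has a weakly efficient solution with $\omega=F(\bar x)$.*

(iii) *For every $\alpha\in\mathbb R^q_+$,*
$$\min_{x\in\mathcal F}\alpha\cdot F(x)=\max_{\beta,w}\{\beta\mid\mathcal M_l(\alpha,\beta,w)\succeq0,\ l=1,\dots,N\},$$
*and both optima are attained. For $d\le14$, the right side is a second-order cone program.*

*Proof* By (23), $\alpha\cdot F(x)\ge\alpha\cdot\omega$, which gives (i). Theorem 4.3 provides a feasible point of (RD) with $\omega=F(\bar x)$, and it is weakly efficient by (i). This proves (ii). The minimum in (iii) is attained because $\mathcal F$ is compact. By (23), the feasible values of $\beta$ are exactly the numbers not exceeding it. □

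## 6 Conclusions

For convex Nash functions over a polytope, the order of contact with tangent lines bounds the block size of an exact semidefinite representation, independently of the dimension. As a consequence, regular robust convex polynomial problems of degree at most $14$ over a polytope have exact second-order cone optimality conditions and duals. Neither SOS-convexity nor a constraint qualification is needed.

These are existence results. The compactness argument gives no bound on the number of cones, so no polynomial-time algorithm is claimed. We also do not claim that the degree $14$ or the order $k(n,d)$ is optimal. Both enter only through Lemma 3.3, and any improvement of that lemma would improve all the theorems. Nonsmooth spectrahedral uncertain sets and unbounded domains are not covered.
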